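# An exact test for high-order coordination over sampled networks with link failures and outages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines which connectivity assumptions allow a network of $n$th-order integrators to be coordinated. We admit every deterministic controller that uses exact relative measurements and one packet exchange per sample. We cover every assumption that lists which links may persist and gives lower bounds on the links active in each time window. For $n\ge2$, consensus is achievable if and only if every persistent graph contains a spanning tree and certain explicit finite digraphs are acyclic. When this test passes, a series connection of first-order copying protocols, with a local tracking loop, gives consensus in finite time with arbitrarily small inputs. When it fails, no controller guarantees spacing errors of any prescribed order below the open-loop drift $t^{n-1}$. If only the neighbor's state is delayed in each measurement, the exact condition becomes strong connectivity. For switching generated by a finite automaton, the problem is undecidable.

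## I. Introduction

Much of consensus theory asks how little connectivity is enough. For single integrators, averaging succeeds when the links active in every window of a fixed length contain a spanning tree [2], [3]. If interactions are reciprocal, it suffices that the links used infinitely often connect the agents [3], [4]. With one-way links and unbounded outages, averaging can fail [3].

Vehicle formations lead to integrators of higher order [5], for which conventional protocols are more fragile [6]. Dynamic controllers are available for uniformly connected networks [7], and recent work treats unstable agents under joint connectivity [8]. Hansson and Tegling [1] showed that a series connection of first-order protocols achieves high-order consensus if the inner protocols are smooth and input-to-state stable. They left necessary conditions for coordination as an open direction.

We study necessity for the network itself: given what is known about failures and outages, does *any* controller coordinate the agents? Outages are more harmful at high order, because any remaining velocity mismatch is integrated while the links are down.

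We answer this question for deterministic controllers with exact sampled relative measurements, and for all assumptions stated through persistent links and window guarantees. The answer rests on one observation. A group that could be leading the network must sometimes follow another group, and must keep that group's trajectory through an outage. We call this a *hand-over*. Besides the lack of a spanning tree, the only obstruction to coordination is a cycle of hand-overs that a single admissible network can sustain.

The test does not depend on the order. It therefore gives an exact form of the composition principle in this setting: consensus of order $n\ge2$ is achievable if and only if first-order consensus is achievable at some rate common to all admissible networks.

The closest earlier results concern *stabilizing consensus*, in which discrete outputs must eventually agree. Charron-Bost and Moran [9] solved it for uniformly rooted networks. Felber and Rincon Galeana [10] proved it impossible for two agents with unbounded silences, although asymptotic consensus is possible there. Schmid, Felber and Rincon Galeana [11] gave a general topological characterization in terms of sets of infinite executions, which is not a finite test. Finite criteria are known for asymptotic [12] and terminating [13] consensus under arbitrary switching within a fixed set of graphs. That model cannot express that a link will return after an outage of unknown length.

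Our impossibility proof develops the conflict-preserving argument of [10], using indistinguishability chains as in [14], [15]. Our controller separates agreement from local tracking, as in [7], and its counters are related to the heartbeats of [16].

*Paper outline.* Section II defines the controllers and the assumptions. Section III gives the main theorem and its lemmas. Section IV treats link failures, delays and automata. Section V contains analytical case studies, and Section VI concludes.

### A. Mathematical preliminaries

*Graph theory.* The agents form the set $V=\{1,\dots,N\}$, with $N\ge2$. A graph $P$ has a nonempty node set $V(P)\subseteq V$, equal to $V$ unless otherwise indicated. A link $(j,i)$, $j\ne i$, means that $i$ hears $j$. Unions and inclusions of graphs refer to their links.

A node set $U$ is *closed* in $G$ if no link enters it from outside. The induced subgraph is $G[U]$. The set $\operatorname{anc}_G(U)$ consists of $U$ and all nodes with a path to $U$. It is closed.

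A graph is *rooted* if some node has a path to every node. Equivalently, it has no two disjoint nonempty closed sets. Its *root* is the subgraph induced by all nodes that reach every node. The root is strongly connected, and its node set is the smallest nonempty closed set.

For $V(P)\subseteq V(G)$, define
$$G\langle P\rangle:=\text{the graph }G\text{ with all links ending in }V(P)\text{ replaced by the links of }P.$$
A graph $g$ *runs* $P$ if $g\langle P\rangle=g$. The agents of $P$ then hear exactly the links of $P$.

*Other notation.* For a positive function $f$, we write $y=O(f)$ if $\limsup_{t\to\infty}|y(t)|/f(t)<\infty$. A *word* is a finite sequence of graphs, called its *letters*.

### B. Consensus

Let $X_i=(x_i,\dot x_i,\dots,x_i^{(n-1)})$ be the state of agent $i$.

**Definition 1 ($n$th-order consensus).** The agents achieve *$n$th-order consensus* if $X_i(t)-X_j(t)\to0$ for all $i,j$. They achieve it *in finite time* if these differences vanish for all large $t$.

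## II. Problem Setup

The agents obey
$$x_i^{(n)}=u_i,\qquad\text{that is,}\qquad \dot X_i=AX_i+bu_i,\tag{1}$$
where $A$ is the upper shift matrix and $b$ is the last unit vector.

A *network* is a sequence of graphs $\sigma=(\sigma_k)_{k\ge1}$. If $(j,i)\in\sigma_k$, then at time $k$ agent $i$ measures its state relative to $j$. It also receives a packet, which may contain everything $j$ knew before time $k$. The *view* of agent $i$ is therefore $h_i(0)=i$ and
$$h_i(k)=\Big(h_i(k-1),\ \big\{\big(h_j(k-1),\,X_j(k)-X_i(k)\big):(j,i)\in\sigma_k\big\}\Big).\tag{2}$$

### A. Assumptions

**Assumption 1 (Sampled relative feedback).** A controller is any map that assigns to each view $h_i(k)$ an integrable input $u_i$ on $[k,k+1)$.

Controllers may thus be nonlinear, time-varying and heterogeneous, with unlimited memory. A packet cannot, however, depend on packets that arrive at the same instant. Our impossibility results accordingly do not cover continuous communication with zero latency.

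We will use three immediate consequences of (2), and refer to them as *locality*.

- For a fixed initial state, $h_i(k)$ determines $X_i$ on $[0,k+1]$.
- While a set is closed, its agents are unaffected by links ending outside it.
- If a set is closed at all times, adding a common solution of $\dot X=AX$ to the motion of its agents changes none of their views or inputs.

**Definition 2 (Scenario).** A *scenario* is a pair $(G,\mathcal U)$. Here $G$ is a graph, and $\mathcal U$ is a family of spanning subgraphs of $G$ that contains $G$ and is closed under adding links of $G$. A network *follows* the scenario if

1. the links active infinitely often, called *persistent*, are exactly those of $G$; and
2. for some $T$, we have $\sigma_k\cup\dots\cup\sigma_{k+T-1}\in\mathcal U$ for all large $k$.

**Assumption 2 (Connectivity).** A nonempty set $\mathcal P$ of scenarios is given. A network is *admissible* if it follows one of them.

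The designer knows $\mathcal P$. The actual scenario, the window length $T$ and the length of the initial transient are unknown.

**Example 1.** If $\mathcal U$ contains all subgraphs of $G$, outages may be arbitrarily long, and we call the scenario *untimed*. If $\mathcal U$ consists of the rooted subgraphs, we obtain uniform joint connectivity. If $\mathcal U=\{W:B\subseteq W\subseteq G\}$, only the links of $B$ are guaranteed to have bounded outages. Guarantees such as "one of these two links is active in every window" are also of this form.

## III. Main Results

Suppose that every scenario graph is rooted. By *a root* we mean the root of one of these graphs.

**Definition 3 (Hand-over).** Let $(H,\mathcal V)\in\mathcal P$ have root $R$. Let $S$ be a root that shares no node with $R$ and satisfies $H\langle S\rangle\in\mathcal V$. These data define a *hand-over* $R\to S$. With $U=\operatorname{anc}_H(V(S))$, its *channel* and *idle channel* are
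$$C=H[U],\qquad C^\circ=H\langle S\rangle[U].$$
A scenario $(G,\mathcal U)$ *enables* the hand-over if $G\langle C\rangle\in\mathcal U$ and $G\langle C^\circ\rangle\in\mathcal U$.

In the scenario $(H,\mathcal V)$, the group $S$ must follow $R$, although it may be cut off for arbitrarily long periods. A scenario enables the hand-over if it can imitate this situation for all agents in $U$.

**Theorem 1.** *Let $n\ge1$. Under Assumptions 1 and 2, the following are equivalent.*

*i) Every scenario graph is rooted, and no scenario in $\mathcal P$ enables all hand-overs of a cycle $R_1\to R_2\to\dots\to R_m\to R_1$.*

*ii) For every $\bar u>0$, some controller with $|u_i|\le\bar u$ achieves $n$th-order consensus in finite time, on every admissible network and from every initial state.*

*iii) There are a controller and a positive function $f$ with $f(t)/t^{n-1}\to0$ such that $x_i-x_j=O(f)$ for all $i,j$, on every admissible network and from every initial state.*

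The settling time in ii) and the constant in iii) may depend on the network and the initial state.

For $n\ge2$, both asymptotic consensus and bounded spacing errors lie between ii) and iii), with $f=1$. Each is therefore achievable exactly when i) holds. For $n=1$, statement iii) is first-order consensus at a common rate.

There are at most $|\mathcal P|^2$ hand-overs. Checking i) takes $O(|\mathcal P|^3)$ membership queries to the families $\mathcal U$, together with elementary graph searches.

The proof uses three lemmas. The first gives sufficiency.

**Lemma 2.** *Suppose i) holds and each agent starts with a value. There is a protocol that only copies values, using decisions based on the link history alone, under which all agents eventually output the same constant value on every admissible network.*

*Proof sketch.* (The full proof is in Appendix A.) One register is kept for each root and each outage behavior inside it. Each agent maintains counters that diverge exactly for those local behaviors that recur. An increment triggers a copy from the corresponding root's register. Condition i) makes the copies that recur form a cascade, headed by the register of the true root. ∎

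For the other two lemmas, fix a controller satisfying iii) and an initial state. Write $y\approx y'$ if $y-y'=O(f)$. This is an equivalence relation.

Let $a(Q)$ be the lowest-numbered node of a root $Q$. For a word $w$, let $[w]_Q$ be the position trajectory of $a(Q)$ when $w$ is followed forever by graphs that run $Q$. By locality this is well defined, and
$$[wg]_Q=[w]_Q\quad\text{if }g\text{ runs }Q,\tag{3}$$
$$[wg]_Q=[wg']_Q\quad\text{if }g,g'\text{ have the same links ending in }V(Q).\tag{4}$$

The next lemma says that no successful controller can refuse a hand-over.

**Lemma 3.** *Let $(G,\mathcal U)$ enable $R\to S$. For every word $w$, there is a word $v$ with letters in $\mathcal U$ such that $[wv]_S\approx[w]_R$.*

*Proof.* Put $g=G\langle C\rangle$ and $g^\circ=G\langle C^\circ\rangle$. Both lie in $\mathcal U$ and run $R$, and $g^\circ$ also runs $S$. On every continuation of $w$ by these two letters, agent $a(R)$ moves along $[w]_R$.

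Suppose that no word $v$ in these letters works. Then, after any such word and for any $m$, a sufficiently long run of $g^\circ$ passes a time $t\ge m$ at which
$$|x_{a(S)}(t)-x_{a(R)}(t)|>mf(t).\tag{5}$$
Continue $w$ by alternating one letter $g$ with such a run, for $m=1,2,\dots$.

In this continuation, replace $g$ by $H$ and $g^\circ$ by $H\langle S\rangle$. The links ending in $U$ are unchanged, and $U$ is closed. Hence (5) still holds for every $m$. The new network follows $(H,\mathcal V)$, which contradicts iii). ∎

Now suppose that $(G,\mathcal U)$ enables a cycle. Choose one hand-over $R\to S$ on it, and put $Z=G\langle C^\circ\rangle$. Then $Z\in\mathcal U$ runs both $R$ and $S$. Call a word $w$ *split* if $[w]_R\not\approx[w]_S$.

**Lemma 4.** *Let $w$ be split and let $e$ be a link of $G$. There is a word $v$ with letters in $\mathcal U$, one of which contains $e$, such that $wv$ is split.*

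*Proof.* Suppose not. Since $R$ and $S$ are disjoint, one of them, say $Q$, does not contain the node at which $e$ ends. Let $Q'$ be the other.

Take any word $v$ with letters in $\mathcal U$ and any $g\in\mathcal U$. Pass from $g\cup\{e\}$ to $G$ by adding one link at a time. Every graph $g'$ in this sequence lies in $\mathcal U$ and contains $e$. By supposition, $[wvg']_R\approx[wvg']_S$.

Each added link ends outside $V(R)$ or outside $V(S)$. By (4), it leaves one of these two trajectories unchanged. Their common equivalence class is therefore constant along the sequence. Using (4) once more,
$$[wvg]_Q=[wv(g\cup\{e\})]_Q\approx[wvG]_Q.$$

The right side does not depend on $g$. Comparing with $g=Z$ and using (3) gives $[wvg]_Q\approx[wv]_Q$. By induction on the length,
$$[wv]_Q\approx[w]_Q\quad\text{for every word }v\text{ with letters in }\mathcal U.$$

On the other hand, the cycle contains a path of hand-overs from $Q'$ to $Q$. Applying Lemma 3 along it gives such a word $v$ with $[wv]_Q\approx[w]_{Q'}$. Thus $[w]_Q\approx[w]_{Q'}$, although $w$ is split. ∎

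*Proof of Theorem 1.* Lemma 2 and the implementation in Section III-A give i) ⇒ ii). The implication ii) ⇒ iii) is immediate.

Assume iii). If a scenario graph $G$ is not rooted, the admissible network $\sigma_k=G$ has two disjoint nonempty closed sets. Add $t^{n-1}$ to the free motion of the agents in one set. By locality, the position differences between the sets change by $t^{n-1}$, which is not $O(f)$. So iii) fails for one of the two initial states. Hence all scenario graphs are rooted.

Suppose that $(G,\mathcal U)$ enables a cycle. The same shift, applied to $V(R)$ under the constant network $Z$, shows that the empty word is split for some initial state. Fix that state.

Let $e_1,e_2,\dots$ list every link of $G$ infinitely often. At stage $m$, extend the current word by Lemma 4 with $e=e_m$. Then append copies of $Z$ until a time $t\ge m$ satisfying (5) has passed. By (3), the word remains split.

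All letters of the resulting network lie in $\mathcal U$, and its persistent graph is $G$. It is admissible and violates iii). ∎

**Remark 1.** The necessity proof uses only networks with $T=1$. Knowing the window length would therefore not change the test.

**Remark 2.** The same test decides stabilizing consensus under Assumption 2, for agents with identities and a common start. Sufficiency is Lemma 2, and rootedness is necessary by [9, Theorem 6]. Lemmas 3 and 4 hold with outputs in place of positions and eventual equality in place of $\approx$. The agreed value must be an input, so the empty word is split when $R$ has inputs $0$ and $S$ has inputs $1$.

### A. Implementation of the controller

We apply Lemma 2 with values that are *references*, meaning solutions of $\dot\xi=A\xi$. Agent $i$ stores a reference as the offset $d=\xi-X_i$, and propagates it by
$$\dot d=Ad-bu_i.$$
Its starting value is its own free motion, for which $d(0)=0$. When it receives an offset from $j$, it adds the measurement $X_j(k)-X_i(k)$. References are thus copied exactly using only relative feedback.

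Whenever its output reference changes, agent $i$ plans an input that steers the offset to zero. For a horizon $\Delta\ge1$, take the polynomial of degree at most $2n-1$ whose derivatives of orders $0,\dots,n-1$ match the offset initially and vanish after time $\Delta$. By rescaling time, its $n$th derivative is $O(1/\Delta)$ on the horizon. Choose $\Delta$ so that this derivative is at most $\bar u$ in magnitude. Apply its negative as the input, and zero afterwards.

The outputs eventually equal one fixed reference, which every agent then reaches in finite time. This proves ii).

The references have the series structure of [1]. Stack the $l$th components of all stored copies in a vector $\xi_l$. Then
$$\dot\xi_l=\xi_{l+1}\ \text{ between samples},\qquad \xi_l(k^+)=P_k\,\xi_l(k^-),$$
where $\xi_{n+1}=0$ and $P_k$ is a stochastic matrix with entries in $\{0,1\}$. The same impulsive first-order protocol acts in all $n$ layers.

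## IV. Applications and Limits of the Test

### A. Uniform connectivity and link failures

In Definition 3, the graph $H\langle S\rangle$ has the disjoint closed sets $V(R)$ and $V(S)$. Under uniform joint connectivity there are therefore no hand-overs, and the test passes, in agreement with [9].

For a less regular model, fix a graph $K$ and a set $B\subseteq K$ of reliable links, whose outages are bounded. At most $q$ other links fail permanently, and the rest may have arbitrarily long outages. The scenarios are
$$\big(H,\{W:B\subseteq W\subseteq H\}\big),\qquad B\subseteq H\subseteq K,\quad|K\setminus H|\le q.$$
Call a nonempty set *isolable* if it is entered by no link of $B$ and by at most $q$ links of $K$.

**Proposition 5.** *Under Assumption 1, consensus of order $n\ge2$ is achievable for these scenarios if and only if no two isolable sets are disjoint.*

*Proof.* Every nonempty closed set of a scenario graph is isolable. If isolable sets intersect pairwise, all scenario graphs are rooted and there are no hand-overs.

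Conversely, let $U_1,U_2$ be disjoint and isolable. Let $H_l$ be $K$ without the links entering $U_l$. If either graph is not rooted, the test fails. Otherwise their roots $R_l$ have nodes in $U_l$.

The links of $R_2$ lie in $H_1$, and they include every link of $B$ ending in $V(R_2)$. Hence $B\subseteq H_1\langle R_2\rangle\subseteq H_1$, which gives a hand-over $R_1\to R_2$. Both $K\langle C\rangle$ and $K\langle C^\circ\rangle$ lie between $B$ and $K$, so the scenario with graph $K$ enables it. By symmetry it also enables $R_2\to R_1$. ∎

Suppose that $B=\emptyset$ and $K$ is bidirectional with edge connectivity $\lambda$, each direction failing separately. A spanning tree is then guaranteed exactly when $q<2\lambda$. High-order coordination is achievable exactly when $q<\lambda$.

### B. Time-delayed measurements

In [1], protocols that delay only the neighbor's state are admitted in the outermost layer alone, because of a leader–follower counterexample. We can identify exactly when this obstruction applies to all controllers.

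Replace the measurement in (2) by
$$X_j(k-\tau_{ij}(k))-X_i(k),\qquad0\le\tau_{ij}(k)\le\bar\tau.\tag{6}$$
The delays are unknown, packets are exchanged as before, and the agents move freely for $t<0$.

**Proposition 6.** *Let $n\ge2$ and $\bar\tau>0$. Under Assumptions 1 and 2 with measurements (6), some controller achieves $n$th-order consensus for all admissible networks, delays and initial states if and only if every scenario graph is strongly connected. In that case, consensus is achievable in finite time under any positive input bound.*

The proof is in Appendix B. Its necessity part is a shifting argument of the kind used for clock synchronization [17].

### C. Switching generated by an automaton

Assumption 2 does not describe step-by-step correlations between different links. A natural way to include them is to specify the admissible networks by a Büchi automaton, that is, a finite automaton on infinite words. No algorithmic test exists at that level of generality.

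**Proposition 7.** *Let $n\ge2$ and $N=4$. Given a Büchi automaton, it is undecidable whether some controller satisfying Assumption 1 achieves $n$th-order consensus on all accepted networks from all initial states. This remains true when every accepted network has a rooted persistent graph.*

The proof, in Appendix C, uses the idea of encoding computations in correlated observations from [18].

## V. Case Studies

### A. Look-ahead and look-behind strings

**Example 2.** Let $G_a=\{(i,i+1):i<N\}$ and $G_b=\{(i+1,i):i<N\}$ describe a vehicle string that looks ahead and behind, respectively. Take the untimed scenarios on $G_a$ and $G_b$, and a bidirectional scenario $(G_a\cup G_b,\mathcal U)$.

The only hand-overs are $\{1\}\to\{N\}$, with channel $G_a$, and $\{N\}\to\{1\}$, with channel $G_b$. Only the bidirectional scenario can enable both. It does so exactly when $\mathcal U$ contains
$$G_a\setminus\{(N-1,N)\}\qquad\text{and}\qquad G_b\setminus\{(2,1)\}.$$

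If all three scenarios are untimed and $n\ge2$, a controller exists for any two of them, but none exists for all three. The two displayed graphs share no link. Bounding the outages of any one link in the bidirectional scenario therefore restores coordination.

For $N=2$, the untimed case is the network model of [10]. For single integrators, apply $u_i=(x_j(k)-x_i(k))/3$ for one period after each reception. Every exchange multiplies the disagreement by $1/3$ or $2/3$, so first-order consensus holds on every admissible network. Yet no controller keeps the spacing of two double integrators bounded on all of them. The common rate in Theorem 1 thus cannot be dropped.

### B. Long cycles of hand-overs

**Example 3.** Take $m\ge3$ pairs of agents $\{a_l,b_l\}$, indexed modulo $m$. Let $R_l$ be the bidirectional graph on pair $l$. Let $H_l$ consist of $R_l$, $R_{l+1}$ and all links leaving $a_l$. Consider the untimed scenarios on $H_1,\dots,H_m$ and on the complete graph.

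The root of $H_l$ is $R_l$, and the only hand-overs are $R_l\to R_{l+1}$. Each is enabled by $H_l$ and by the complete graph, and by no other scenario. The family fails the test, while every proper subfamily passes. Hence solvability cannot be established by checking all subfamilies of some fixed size.

## VI. Conclusions

For deterministic sampled relative feedback, we have characterized the persistent-link and window assumptions under which high-order coordination is possible. Whenever any such controller succeeds, a series connection of first-order copying protocols with local tracking also succeeds, under any input bound.

The construction establishes existence. It relies on exact measurements, unbounded counters and a finite but possibly very large number of registers. We do not address noise or transient bounds that are uniform in $N$. We also leave open the corresponding tests for randomized controllers, for zero latency, and for first-order consensus without a rate.

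## Appendix

### A. Proof of Lemma 2

*Step 1: Local scenarios.* A *local scenario* $\kappa=(G_\kappa,\mathcal U_\kappa)$ is defined like a scenario, but on a node set $V_\kappa\subseteq V$. Write $\kappa\preceq\mu$ if
$$V_\kappa\subseteq V_\mu\quad\text{and}\quad G_\mu\langle W\rangle\in\mathcal U_\mu\ \text{ for all }W\in\mathcal U_\kappa.$$
In particular, this implies $G_\kappa\subseteq G_\mu$.

The relation is a partial order. On equal node sets it is inclusion of families, so it is reflexive and antisymmetric. If $\kappa\preceq\mu\preceq\nu$ and $W\in\mathcal U_\kappa$, then
$$G_\nu\big\langle G_\mu\langle W\rangle\big\rangle\subseteq G_\nu\langle W\rangle\subseteq G_\nu.$$
The first graph lies in $\mathcal U_\nu$, so the second does too. This proves transitivity.

For $U$ nonempty and closed in $G_\mu$, define the local scenario $\mu[U]=(G_\mu[U],\{W[U]:W\in\mathcal U_\mu\})$. Then
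$$\mu[U]\preceq\mu,\qquad\text{and}\qquad\kappa\preceq\mu,\ V_\kappa\subseteq U\ \Longrightarrow\ \kappa\preceq\mu[U].\tag{7}$$
The first claim follows from $W\subseteq G_\mu\langle W[U]\rangle\subseteq G_\mu$. The second follows by restricting $G_\mu\langle W\rangle$ to $U$.

Let $\Theta$ be the finite set of scenarios $(H,\mathcal W)$ with $\mathcal W\subseteq\mathcal V$ for some $(H,\mathcal V)\in\mathcal P$. For $\theta\in\Theta$, let $\theta_*$ be its restriction to the nodes of its root. Let $\theta_i$ be its restriction to $\operatorname{anc}_{G_\theta}(\{i\})$. By (7), $\theta_*\preceq\theta_i\preceq\theta$. We call the $\theta_*$ *root types*.

Fix a network $\sigma$ that follows $(G,\mathcal U)\in\mathcal P$. Let $\mathcal W^0$ consist of those $W\subseteq G$ for which $\sigma_k\subseteq W$ throughout arbitrarily long intervals. Then $\theta^0=(G,\mathcal W^0)$ is a scenario. Long intervals contain late windows of length $T$, so $\mathcal W^0\subseteq\mathcal U$. Hence $\theta^0\in\Theta$.

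*Step 2: Counters.* For an agent $i$ and $\theta\in\Theta$, put $\kappa=\theta_i$. Let $c_{i,\theta}(k)$ be the smallest of the following numbers.

- For each link of $G_\kappa$: the number of its activations recorded in $h_i(k)$.
- For each $W\in\mathcal U_\kappa$: the length of the longest interval for which $h_i(k)$ contains the reception records of all agents in $V_\kappa$, and these records show only links of $W$. The length is zero if there is no such interval.

The counter is a nondecreasing integer. We claim that
$$c_{i,\theta}(k)\to\infty\iff\theta_i\preceq\theta^0.\tag{8}$$

If the counter diverges, then $G_\kappa\subseteq G$. Links outside $G$ eventually disappear. So for each $W\in\mathcal U_\kappa$ there are arbitrarily long intervals on which $\sigma_k\subseteq G\langle W\rangle$. Thus $\kappa\preceq\theta^0$.

Conversely, if $\kappa\preceq\theta^0$, the required activations and intervals all occur. Every agent of $V_\kappa$ has a path of persistent links to $i$, so every record eventually reaches $i$. This proves (8).

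*Step 3: The protocol.* For each root type $\rho$ there is a register $r_\rho$, kept by the lowest-numbered agent $a(\rho)$ of $V_\rho$. Registers and outputs start at their holder's initial value. Each packet forwards the most recent known value of every register.

For every $\theta\in\Theta$, agent $i$ applies the following rule.

> **Rule $(i,\theta)$.** Whenever $c_{i,\theta}$ increases, read the most recent known value of $r_{\theta_*}$. Copy it to the output of $i$, and to every register $r_\rho$ kept by $i$ with $\rho\preceq\theta$ and $\rho\ne\theta_*$.

A positive counter means that $i$ has a view of $a(\theta_*)$, so the value is available. Simultaneous rules are applied in a fixed order.

*Step 4: The recurring copies form a cascade.* Call a rule *recurrent* if it fires infinitely often. By (8), this means $\theta_i\preceq\theta^0$. Call a root type $\rho$ *live* if $\rho\preceq\theta^0$. Draw an arc $\theta_*\to\rho$ whenever a recurrent rule $(i,\theta)$ writes to $r_\rho$.

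For such an arc, $G_\rho$ is a strongly connected subgraph of $G_\theta$ containing $i$. By (7), $\rho\preceq\theta_i$. Both ends of the arc are therefore live. Moreover, every live $\rho\ne\theta^0_*$ receives an arc from $\theta^0_*$, through the recurrent rule $(a(\rho),\theta^0)$.

We show that the arcs contain no cycle. By strong connectivity, $V_\rho$ is either contained in $V_{\theta_*}$ or disjoint from it. In the first case, (7) gives $\rho\prec\theta_*$, and we call the arc *descending*. Otherwise we call it *crossing*.

A cycle cannot consist of descending arcs only. It therefore divides into segments, each made of one crossing arc followed by zero or more descending arcs.

Consider a segment that starts with $\theta_*\to\rho$, due to the recurrent rule $(i,\theta)$, and ends at $\rho'$. Write $\theta=(H,\mathcal W)$, with $\mathcal W\subseteq\mathcal V$ and $(H,\mathcal V)\in\mathcal P$. Let $R$ be the root of $H$, and put $S=G_{\rho'}$.

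Since $\rho'\preceq\rho\preceq\theta$, the root $S$ is disjoint from $R$, and $H\langle S\rangle\in\mathcal W$. Thus $R\to S$ is a hand-over.

The strongly connected graph $G_\rho\subseteq H$ contains both $i$ and $V(S)$. Hence $\operatorname{anc}_H(V(S))=\operatorname{anc}_H(\{i\})$, and both channels $C,C^\circ$ belong to $\mathcal U_{\theta_i}$. Since $\theta_i\preceq\theta^0$, the graphs $G\langle C\rangle$ and $G\langle C^\circ\rangle$ lie in $\mathcal W^0\subseteq\mathcal U$.

So $(G,\mathcal U)$ enables the hand-over of every segment. These hand-overs form a closed walk, which contradicts i).

*Step 5: Convergence.* After some time only recurrent rules fire. No arc enters $\theta^0_*$, since its tail would be live and would close a cycle. Hence $r_{\theta^0_*}$ eventually has a constant value $p$.

If $(i,\theta)$ is recurrent, the keeper of $r_{\theta_*}$ has a path of persistent links to $i$. So if that register eventually equals $p$, the rule eventually reads only $p$. Every live register other than $r_{\theta^0_*}$ is written infinitely often. By induction along a topological order of the arcs, all live registers eventually equal $p$.

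Finally, all recurrent rules read live registers, and $(i,\theta^0)$ is recurrent for every $i$. Every output therefore eventually equals $p$. ∎

### B. Proof of Proposition 6

*Necessity.* Let a scenario graph $G$ have a nonempty closed set $U\ne V$. Use the constant network $G$, with delay $\bar\tau$ on links leaving $U$ and zero delay elsewhere.

Add $t$ to the free motion of every agent in $U$, and $t-\bar\tau$ to that of every other agent. This is possible because $n\ge2$. All measurements (6), and hence all inputs, are unchanged. The position differences between $U$ and its complement change by $\bar\tau$. Consensus thus fails for one of the two initial states.

*Sufficiency.* Write $X_i(t)=e^{At}z_i+\varphi_i(t)$, where $z_i=X_i(0)$ and the forced response $\varphi_i$ is determined by the agent's view. Let $v_i$ be the last component of $z_i$. By strong connectivity, every record eventually reaches every agent. The controller has three phases.

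In phase 1, $u_i=0$. A measurement of an agent $j$ that has so far applied zero input gives $v_j-v_i$, whatever the delay. An agent leaves phase 1 when it holds such records for a strongly connected graph on $V$. Some agent does so, since otherwise every measurement would be such a record. All others then follow. An agent that has left phase 1 knows all differences $v_j-v_l$.

In phase 2, agent $j$ applies $u_j=\bar u$, starting at some time $t_j$. A receiver of its packet knows $t_j$ and $v_j-v_i$. The last component of (6) therefore gives $\bar u\max\{k-\tau-t_j,0\}$. For $k>t_j+\bar\tau$, this determines $\tau$. The full measurement then gives
$$e^{-A\tau}z_j-z_i.\tag{9}$$
An agent leaves phase 2 when it holds records (9), with their delays, for a strongly connected graph on $V$. By the same argument as before, all agents do so.

These records determine all differences $z_j-z_i$. To see this, consider a solution of the homogeneous equations $z_i=e^{-A\tau}z_j$. If all recorded delays vanish, the $z_i$ are equal. Otherwise, every node lies on a closed walk of total delay $s>0$, so $e^{-As}z_i=z_i$. The polynomial $e^{At}z_i$ is then periodic, hence constant. Again $z_i=z_j$ on every recorded link.

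In phase 3, agent $i$ knows its offset $e^{At}(z_1-z_i)-\varphi_i(t)$ from the reference $e^{At}z_1$. It steers this offset to zero as in Section III-A. ∎

### C. Proof of Proposition 7

Take a deterministic Turing machine with a one-way tape, started on blank input. Assume that it erases the tape and returns to the first cell before entering its single halting state. Encode its configurations on $m$ cells, cell by cell and with an end marker, as binary strings of equal length.

Call two configurations on $m$ cells *adjacent* if they are equal or one is the successor of the other. A finite automaton reading two strings in parallel can check adjacency. It can also recognize the initial and halting configurations. By determinism, the machine halts exactly when, for some $m$, a chain of adjacent configurations joins these two.

Let $R$ and $S$ be the bidirectional graphs on $\{1,2\}$ and $\{3,4\}$, and put $Z=R\cup S$. A string is *shown* to agent 1 by switching the link $(2,1)$ according to its bits, and to agent 3 by switching $(4,3)$. All other links of $Z$ stay on.

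A *block* is one step consisting of $Z$ and some cross links, followed by a display of strings. There are three kinds.

- (a) The cross link is $(1,3)$, and agent 3 is shown an initial configuration.
- (b) The cross link is $(3,1)$, and agent 1 is shown a halting configuration.
- (c) Both cross links are active, and agents 1 and 3 are shown adjacent configurations.

Accept the networks made of infinitely many blocks, separated by arbitrary finite runs of $Z$. A Büchi automaton for this set can be computed from the machine. Every persistent graph contains $Z$ and a cross link, so it is rooted.

Suppose the machine does not halt. An agent that receives a cross packet reads the configuration shown to it. If a chain joins that configuration to the initial one, it adopts the reference that agent 1 held before the block. Otherwise it adopts that of agent 3. An agent that receives no cross packet keeps its reference. After a block of any kind, agents 1 and 3 hold the same reference, and it never changes again. Agents 2 and 4 copy it, and Section III-A gives consensus.

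Suppose the machine halts, with a chain $c_0,\dots,c_L$. Consider block (a) with $c_0$, then the blocks (c) with
$$(c_0,c_0),\ (c_0,c_1),\ (c_1,c_1),\ \dots,\ (c_L,c_L),$$
and finally block (b) with $c_L$. After any word $w$, consecutive blocks in this list give the same views to $R$ or to $S$. The first block runs $R$ throughout, and the last runs $S$ throughout.

Fix any controller, and define split words as in Section III with $f=1$. If no block in the list extended $w$ to a split word, the chain would give $[w]_R\approx[w]_S$. Every split word therefore has a split extension by one block.

As in the proof of Theorem 1, the empty word is split for some initial state. Alternating such extensions with long runs of $Z$ gives an accepted network with unbounded spacing error. Consensus is thus achievable exactly when the machine does not halt. ∎
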